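# Learning Stationary Nash Equilibrium Policies for Arbitrary Rewards in Stochastic Games with Unknown Independent Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$-player stochastic games in which each player controls a private Markov chain and the players interact only through their rewards. For arbitrary rewards, existing decentralized algorithms control an *averaged* Nikaido–Isoda gap, which does not imply that any profile they play is close to a Nash equilibrium (NE). We remove the averaging. Our algorithm uses only local states and realized rewards, and it needs neither the transition kernels nor any signaling. With high probability, every profile played after $\exp(\mathrm{poly}(n,\tau,\log A,1/\epsilon))$ episodes is a stationary $\epsilon$-NE, where $\tau$ is the mixing time and $A$ is the number of actions per player. This number of episodes is independent of the number $S$ of states per player. When the other parameters are fixed, these episodes last $O(S\log S)$ steps in total. The gap of the last iterate also tends to zero almost surely. Conversely, $\Omega(S)$ and $2^{\Omega(n)}$ steps are necessary, and under the exponential time hypothesis for PPAD the dependence of the running time on $\tau$, $A$ or $1/\epsilon$ cannot be made polynomial.

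## I. Introduction

Nash equilibrium [1] and its stationary counterpart for stochastic games [2] are the standard predictions of strategic behavior, but they are hard to compute even in static games [3]. Most work on learning in games responds by weakening the solution concept or by restricting the payoffs. Stochastic games offer a third option, which is to restrict the dynamics and leave the payoffs free.

Games with independent chains [4] are a natural place to try this. Each player steers its own chain, such as the charge of a battery or the length of a queue, while its reward depends on everyone's state and action. Etesami [5] gave a decentralized learning algorithm for these games. His main theorem [5, Theorem 2] states that, for arbitrary rewards, the occupation measures $\rho^\ell$ of successive episodes almost surely satisfy

$$\max_\theta\sum_{\ell=1}^k\frac{\eta^\ell}{w^k}\Psi(\theta,\rho^\ell)<\frac\epsilon2\quad\text{for all large }k.\tag{1}$$

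Here $\Psi$ is the Nikaido–Isoda function, the $\eta^\ell$ are step sizes with partial sums $w^k$, and $\theta$ ranges over slightly shrunk strategy sets.

Because the maximum is outside the sum, (1) is a regret bound. It can hold although no $\rho^\ell$ is near an NE. To guarantee an NE, [5] assumes social concavity or a stable equilibrium, and motivates these restrictions by a PPAD-hardness result. That result uses games with one state per player, so it says nothing about the state spaces, which are often the large part of the model. We show that large state spaces cost little, whatever the rewards are.

### A. Related Work

The finite-time version of (1) in [5] needs roughly $\big(\frac{n}{\alpha\epsilon}\sum_i|S_i||A_i|/\delta_i\big)^2$ episodes, where $\alpha$ is the failure probability and $\delta_i\le1/(|S_i||A_i|)$. This is at least quartic in the number of states. Qin and Etesami [6] extended the averaged guarantee to unknown kernels. Etesami [7] recently obtained average regret $\tilde O(T^{-1/2})$ with a fully online algorithm, under a coverage assumption. In both papers, convergence to an $\epsilon$-NE is asymptotic and requires variational stability. Finite-time NE guarantees are available under a potential structure, even with partial observations [8].

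Our search procedure descends from regret testing [9], [10] and trial-and-error learning [11]. The argument that enlarges the set of dissatisfied players and then solves the game among them comes from the work on satisficing paths [12]. Regret testing samples from the whole strategy space, whose dimension here grows with $S$. We sample instead from a library of best responses, as in the double oracle method [13]. Bounds for that method that do not depend on the number of strategies appear in [14].

The existence of sparse approximate equilibria is due to [15], [16]. The closest computational results are the algorithms of [17] for smooth equilibria, in which deviations must have bounded density, and the quasi-polynomial algorithm of [18] for pure equilibria of two-player Bayesian games with uniform types. We allow all stationary deviations, and their occupation measures need not have bounded density.

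We also borrow four technical ideas: likelihood ratios of short trajectories [19], reweighting empirical transitions by stationary density ratios [20], recovering the gradient at an unplayed strategy from linearity of the payoffs [21], and the PAC-Bayes change of measure [22].

### B. Contributions

- **Equilibrium for arbitrary rewards.** We replace the averaged gap in (1) by the gap of the profile actually played. The number of episodes needed is independent of $S$, and the number of steps is $O(S\log S)$ for fixed $n,\tau,A,\epsilon,\alpha$ (Theorem 2). For large $S$, this is far less than the number of entries in one player's unknown kernel.
- **Weaker requirements.** We drop the known kernels, the shrunk polytopes and the end-of-episode signal of [5]. No bound on cover times or stationary probabilities is used.
- **A structural explanation.** All occupation measures of a player lie in a relative entropy ball of radius $O(\tau\log A)$. As a result, the number of substantially different payoff gradients that a player can face is bounded independently of $S$.
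- **Lower bounds.** The dependence on $S$ is optimal up to the logarithm. Unlike the bounds for the averaged gap, ours is not polynomial in the other parameters. Theorem 3 shows that this is unavoidable, unconditionally for $n$ and under a standard hypothesis for the rest.

### C. Organization

Section II defines the game, and Section III gives its dual form and the structural lemmas. Section IV describes the algorithm, which is analyzed in Section V. Section VI contains the lower bounds, and Section VII concludes. All lemmas are proved in Appendix I.

## II. Problem Formulation

There are $n\ge2$ players. Player $i$ has a state set $S_i$ and an action set $A_i$, with $|S_i|\le S$, $|A_i|\le A$ and $A\ge2$. Let $Z_i=S_i\times A_i$. At time $t$, player $i$ observes its state $s_i^t$, chooses an action $a_i^t$, and observes its reward $r_i(s^t,a^t)\in[0,1]$. It observes nothing else, and it knows neither $r_i$ nor any transition kernel. The players know $n,S,A$ and the bound $\tau$ below, and they start at the same time. They share no randomness.

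**Assumption 1.** The joint kernel has the form $P(s'|s,a)=\prod_iP_i(s_i'|s_i,a_i)$.

A *stationary policy* is a map $\pi_i:S_i\to\Delta(A_i)$. It induces a transition matrix $P^{\pi_i}$ on $S_i$. We keep the mixing condition of [5], but we do not require irreducibility.

**Assumption 2.** There is an integer $\tau\ge1$ such that $\|(\lambda-\lambda')P^{\pi_i}\|_1\le e^{-1/\tau}\|\lambda-\lambda'\|_1$ for all $i$, all stationary $\pi_i$ and all $\lambda,\lambda'\in\Delta(S_i)$.

The payoff of a player is its long-run expected average reward.

**Definition 1.** A profile of stationary policies is an *$\epsilon$-NE* if no player can gain more than $\epsilon$ by switching to another stationary policy.

An *episode* is an interval of time during which every player uses a fixed stationary policy. The chains are never reset.

## III. A Dual Formulation and Structural Lemmas

For $\theta\in\Delta(Z_i)$, let $\bar\theta$ be its state marginal and let $\theta P_i=\sum_z\theta(z)P_i(\cdot|z)$. Define the policy $\pi_\theta(a|s)=\theta(s,a)/\bar\theta(s)$, taken to be uniform where $\bar\theta(s)=0$. The *occupation measure* of a stationary policy is its stationary state-action distribution. These measures form the polytope

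$$\mathcal P_i=\{\theta\in\Delta(Z_i):\theta P_i=\bar\theta\},$$

and each $\theta\in\mathcal P_i$ is the occupation measure of $\pi_\theta$. Put $\mathcal P=\prod_i\mathcal P_i$.

For $x\in\prod_j\Delta(Z_j)$, define

$$V_i(x)=\sum_z r_i(z)\prod_jx_j(z_j)=\langle x_i,v_i(x)\rangle .$$

The gradient $v_i(x)\in[0,1]^{Z_i}$ is a multilinear function of $x_{-i}$. As shown in [5], the payoff of a stationary profile with occupation measures $\rho$ is $V_i(\rho)$, because the independent chains converge to their stationary laws. Let

$$G_i(\rho)=\max_{\theta_i\in\mathcal P_i}\langle\theta_i-\rho_i,v_i(\rho)\rangle,\qquad G(\rho)=\max_iG_i(\rho).$$

A profile is an $\epsilon$-NE exactly when $G(\rho)\le\epsilon$. The Nikaido–Isoda function $\Psi(\theta,\rho)=\sum_i[V_i(\theta_i,\rho_{-i})-V_i(\rho)]$ satisfies $\max_{\theta\in\mathcal P}\Psi(\theta,\rho)=\sum_iG_i(\rho)$. Since total variation distance is subadditive over products,

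$$|V_i(x)-V_i(x')|\le\tfrac12\sum_j\|x_j-x_j'\|_1.\tag{2}$$

The same bound holds for each coordinate of $v_i$, and twice this bound holds for $G$.

For $\zeta\in(0,1)$, let $\pi^\zeta$ be the policy that follows $\pi$ with probability $1-\zeta$ and acts uniformly otherwise. Products, ratios and inequalities of vectors are coordinatewise, with $0/0=0$. The first lemma records two consequences of mixing.

**Lemma 1.**

(a) Let $\mu$ be the occupation measure of a policy whose action probabilities are all at least $1/b$. For every $\theta\in\mathcal P_i$ and integer $h\ge0$, there is $\theta'\in\Delta(Z_i)$ with $\theta'\le b^{h+1}\mu$ and $\|\theta-\theta'\|_1\le2e^{-h/\tau}$.

(b) Let $\theta\in\Delta(Z_i)$, and let $\pi$ be a policy with $\theta(s,a)=\bar\theta(s)\pi(a|s)$. The occupation measure $\rho$ of $\pi^\zeta$ satisfies $\|\rho-\theta\|_1\le2\tau\|\theta P_i-\bar\theta\|_1+6\tau\zeta$.

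Player $i$ does not know $\mathcal P_i$ and will use an estimate $\mathcal Q_i$. We will deduce from part (a) that this estimate is small in the following sense.

**Definition 2.** A polytope $\mathcal Q_i\subseteq\Delta(Z_i)$ has *entropy radius at most $\kappa$* if there is $\mu_i\in\Delta(Z_i)$ with $D_{KL}(\theta\,\|\,\mu_i)\le\kappa$ for all $\theta\in\mathcal Q_i$.

For the rest of this section, fix such polytopes and a number $\gamma\in(0,1)$. Put

$$\mathcal Q=\prod_i\mathcal Q_i,\qquad \|g\|_{\mathcal Q_i}=\max_{\theta\in\mathcal Q_i}|\langle\theta,g\rangle|,\qquad q=\Big\lceil\frac{\kappa+\ln 2n}{\gamma^2}\Big\rceil.\tag{3}$$

Neither of the next two lemmas involves the number of states.

**Lemma 2.** Suppose $x^1,\dots,x^m\in\mathcal Q$ satisfy $\|v_i(x^a)-v_i(x^b)\|_{\mathcal Q_i}>2\gamma$ for all $a\ne b$. Then $m\le4e^{2(n-1)q\kappa}$.

**Lemma 3.** Let $D\subseteq[n]$. Fix a finite nonempty set $L_j\subseteq\mathcal Q_j$ for each $j\in D$, and a point $x_j\in\mathcal Q_j$ for each $j\notin D$. Then there are points $x_j$, $j\in D$, each an average of $q$ not necessarily distinct elements of $L_j$, such that

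$$\max_{\theta\in L_i}\langle\theta-x_i,v_i(x)\rangle\le2\gamma\quad\text{for all }i\in D.$$

## IV. A Learning Algorithm for NE Policies

The algorithm runs in stages. A stage has an accuracy $\epsilon\in(0,1]$ and a failure probability $\delta\in(0,1)$. Throughout, we set

$$\kappa=8\tau\ln A,\qquad\gamma=\epsilon/11,$$

and take $q$ from (3). We first describe a search that uses gradient estimates, and then explain how the players obtain those estimates.

### A. Search with Libraries of Best Responses

Each player keeps a library of strategies. It adds a best response only when that response clearly beats the whole library. A *searching* player tries random averages of library elements, while a *settled* player keeps its candidate. The parameters are

$$M=\lceil e^{2nq\kappa}\rceil,\quad p=M^{-nq},\quad B=1+\frac{4n}p,\quad J=\Big\lceil\frac2p\ln\frac{2nM}\delta\Big\rceil,\quad K=nMJB,\quad\xi=\frac\gamma{4K}.$$

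The test in round $\nu$ uses the threshold $c_\nu=8\gamma+4\nu\xi$. The threshold rises so that estimation noise cannot overturn a test passed earlier at the same profile.

> **Algorithm 1: Search for Player $i$**
>
> **Input:** a polytope $\mathcal Q_i$ and a point $y_i\in\mathcal Q_i$. Start as a searching player with $L_i=\{y_i\}$.
>
> **For** rounds $\nu=1,\dots,K$:
> 1. If searching, let $x_i$ be the average of $q$ fresh independent uniform draws from $L_i$. If settled, keep $x_i$.
> 2. Obtain an estimate $g_i$ of $v_i(x)$, and compute $b_i\in\arg\max_{\theta\in\mathcal Q_i}\langle\theta,g_i\rangle$.
> 3. If $\langle b_i,g_i\rangle>\max_{\theta\in L_i}\langle\theta,g_i\rangle+5\gamma$, add $b_i$ to $L_i$.
> 4. The player *passes* if $\langle b_i-x_i,g_i\rangle\le c_\nu$. If it fails, its status becomes searching. If it passes and $B$ divides $\nu$, its status becomes settled. Otherwise its status is unchanged.
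>
> **Output:** the last $x_i$.

### B. Implementation from Realized Payoffs

Most candidates are far from equilibrium, so the players never use them directly. They move only slightly toward their candidates and recover $v_i(x)$ by polynomial extrapolation. Set

$$\beta=\frac{\epsilon}{4n^2},\quad W=\beta^{-n},\quad\zeta=\Big(\frac{\gamma}{300n\tau W}\Big)^2,\quad H=\Big\lceil\tau\ln\frac1\zeta\Big\rceil,\quad R=\Big(\frac A\zeta\Big)^{H+1},$$

$$E=nK+1,\quad u=\frac{\xi\zeta}{4R^2W},\quad N=\Big\lceil\frac8{u^2}\Big(2SA+\ln\frac{4nE}\delta\Big)\Big\rceil,\quad d=1+\Big\lceil\tau\ln\frac{4nEN}\delta\Big\rceil.$$

Only $N$ and $d$ depend on $S$. The Lagrange weights for the nodes $0,\dots,n-1$ and the point $1/\beta$ are

$$\omega_h=\prod_{h'\ne h}\frac{1/\beta-h'}{h-h'},\qquad h=0,\dots,n-1.$$

A stage has $E$ episodes, and each episode consists of $N$ windows of $d$ steps. At the last step of each window, player $i$ records its state-action pair, its reward and its next state. From these $N$ records it computes:

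- $\hat\rho_i(z)$, the fraction of records with pair $z$;
- $\hat r_i(z)$, the sum of the rewards in those records, divided by $N$;
- $\hat P_i(\cdot|z)$, the empirical law of their next states, chosen arbitrarily if there are none.

> **Algorithm 2: One Stage for Player $i$**
>
> **Input:** $\epsilon$, $\delta$ and a stationary policy $\pi_i^{\rm in}$.
> 1. Play $(\pi_i^{\rm in})^\zeta$ for one *pilot* episode. Using its records, set $y_i=\hat\rho_i$ and
> $$\mathcal Q_i=\{\theta\in\Delta(Z_i):\ \theta\le2Ry_i,\ \ \|\theta\hat P_i-\bar\theta\|_1\le9\zeta\}.$$
> If this set does not contain $y_i$, replace it by $\{y_i\}$.
> 2. Run Algorithm 1, spending $n$ episodes on each round. In episode $h=0,\dots,n-1$ of a round, play $\pi^\zeta_\theta$ with
> $$\theta=x_i^{(h)}:=y_i+h\beta(x_i-y_i),$$
> and compute $g_i^{(h)}=\hat r_i/(\hat\rho_i+\zeta y_i/R)$ from that episode's records. Use the estimate $g_i=\sum_h\omega_hg_i^{(h)}$.
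>
> **Output:** $\pi_i^{\rm out}=\pi^\zeta_{x_i}$, where $x_i$ is the output of Algorithm 1.

Given $\alpha\in(0,1)$, the **full algorithm** runs stages $m=1,2,\dots$ with $\epsilon_m=2^{-m}$ and $\delta_m=\alpha2^{-m}$. The first input is arbitrary, and each later input is the output of the preceding stage. The schedule is deterministic, so the players need no signal to follow it.

## V. Last-Iterate Convergence of the Nikaido–Isoda Gap

### A. Convergence of the Search

We first analyze Algorithm 1 when its estimates have a small fixed bias and much smaller noise.

**Proposition 1.** Let each $\mathcal Q_i$ have entropy radius at most $\kappa$. Suppose there are maps $\tilde v_i:\mathcal Q\to\mathbb R^{Z_i}$, the same in all rounds, such that in every round and for every $i$,

$$\|\tilde v_i(x)-v_i(x)\|_{\mathcal Q_i}\le\gamma/8,\qquad\|g_i-\tilde v_i(x)\|_{\mathcal Q_i}\le\xi.\tag{4}$$

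Then, with probability at least $1-\delta/2$, the output satisfies $\max_{\theta\in\mathcal Q_i}\langle\theta-x_i,v_i(x)\rangle\le10\gamma$ for all $i$.

*Proof.* Since $\xi\le\gamma/8$, we always have $\|g_i-v_i(x)\|_{\mathcal Q_i}\le\gamma/4$. Also, the test statistic $\langle b_i-x_i,g_i\rangle$ is within $2\xi$ of

$$\tilde G_i(x):=\max_{\theta\in\mathcal Q_i}\langle\theta-x_i,\tilde v_i(x)\rangle.$$

*Step 1: the libraries stay small.* Suppose player $i$ adds $b$ at profile $x$ with estimate $g$, and later adds $b'$ at profile $x'$ with estimate $g'$. Then $\langle b'-b,g'\rangle>5\gamma$ and $\langle b'-b,g\rangle\le0$. It follows that $\|g'-g\|_{\mathcal Q_i}>5\gamma/2$, and hence $\|v_i(x')-v_i(x)\|_{\mathcal Q_i}>2\gamma$. By Lemma 2,

$$|L_i|\le1+4e^{2(n-1)q\kappa}\le M.$$

Thus there are fewer than $nM$ additions in total. Moreover, any profile that can be drawn in a round has conditional probability at least $M^{-nq}=p$.

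*Step 2: once all players are settled, they remain settled.* If all are settled after a round, then all passed in that round. The next round has the same profile. Each statistic therefore rises by at most $4\xi$, which is the rise of the threshold, and all pass again.

*Step 3: each block makes progress with probability at least $p/2$.* Divide the rounds into consecutive blocks of length $B$. Call a block *productive* if some library grows during it or all players are settled at its end. Fix a block and condition on the history before it.

Call round $\nu$ *risky* if some profile $x$ that can be drawn in it has $\tilde G_j(x)>c_\nu+2\xi$ for a settled player $j$. This property is determined before the draw. Call a round *unsettling* if a settled player fails in it. A risky round is unsettling with conditional probability at least $p$.

No searching player becomes settled in the first $B-1$ rounds of the block. Hence at most $n$ of these rounds are unsettling, and the expected number of risky ones is at most $n/p$. The expected number that are risky or unsettling is therefore at most $2n/p=(B-1)/2$. By Markov's inequality, with probability at least $1/2$ one of these rounds, say $\nu$, is neither.

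Suppose this happens. If a library grows in the first $B-1$ rounds, the block is productive, so suppose none does. By induction, every later round $\nu'$ of the block has the same settled players and the same possible profiles as round $\nu$. Indeed, whichever profile is drawn, each settled player has a statistic of at most $c_\nu+4\xi\le c_{\nu'}$ and passes.

In the last round, with conditional probability at least $p$, the searching players draw the profile given by Lemma 3. Then either a library grows, or every searching player has

$$\langle b_i-x_i,g_i\rangle\le5\gamma+\max_{\theta\in L_i}\langle\theta-x_i,g_i\rangle\le5\gamma+2\gamma+\gamma/2<8\gamma.$$

In the second case all players end the block settled. In both cases the block is productive.

*Step 4: counting.* Divide the blocks into $nM$ groups of $J$ consecutive blocks. A group contains no productive block with probability at most $(1-p/2)^J\le\delta/(2nM)$. So with probability at least $1-\delta/2$ there are at least $nM$ productive blocks. By Step 1, one of them ends with all players settled. By Step 2, all players then pass in round $K$. Since $c_K=9\gamma$, the output satisfies

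$$\max_{\theta\in\mathcal Q_i}\langle\theta-x_i,v_i(x)\rangle\le9\gamma+\gamma/2\le10\gamma.\qquad\blacksquare$$

### B. The Main Theorem

Call an episode with occupation profile $\rho$ *accurate* if, for every $i$,

$$\|\hat\rho_i-\rho_i\|_1\le u,\qquad\|\hat r_i-\rho_iv_i(\rho)\|_1\le u,\qquad\max_{0\le\theta\le\hat\rho_i}\|\theta(\hat P_i-P_i)\|_1\le u.\tag{5}$$

The last condition does not require the individual rows of $\hat P_i$ to be accurate. This is why a number of records linear in $S$ suffices.

**Lemma 4.** Conditionally on the preceding history, each episode is accurate with probability at least $1-\delta/(2E)$.

Let $\Gamma_i(\theta)\in\mathcal P_i$ denote the occupation measure of $\pi_\theta^\zeta$, and let $\sigma=26\tau\zeta$. The choice of $\zeta$ gives

$$nW\sigma\le\gamma/8.\tag{6}$$

**Lemma 5.** If the pilot episode is accurate, the following hold for every $i$.

(a) Every point of $\mathcal P_i$ is within $\ell_1$-distance $\sigma$ of $\mathcal Q_i$, and $\|\Gamma_i(\theta)-\theta\|_1\le\sigma$ for all $\theta\in\mathcal Q_i$.

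(b) $\mathcal Q_i$ has entropy radius at most $\kappa$.

(c) There is a map $\tilde v_i$, determined by the game and the pilot episode, such that (4) holds in every round whose episodes are all accurate.

We can now prove the main result. Write $\rho^\ell$ for the occupation profile of the policies played in episode $\ell$ of the full algorithm, and define

$$\Lambda(\epsilon)=\frac{n^2\,\tau\ln A\,(\tau\ln A+\ln n)^2}{\epsilon^4}.$$

**Theorem 2.** Let Assumptions 1 and 2 hold, let the rewards in $[0,1]$ be arbitrary, and let all players follow the full algorithm. There are an absolute constant $C$ and deterministic integers $k_\epsilon$, $\epsilon\in(0,1]$, with the following properties.

(a) With probability at least $1-\alpha$, for all $\epsilon\in(0,1]$ and all $\ell>k_\epsilon$, the profile played in episode $\ell$ is an $\epsilon$-NE.

(b) The number $k_\epsilon$ does not depend on $S$, and $k_\epsilon\le e^{C\Lambda(\epsilon)}\ln(2/\alpha)$. The number of time steps in the first $k_\epsilon$ episodes is at most

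$$S\ln(2S)\cdot e^{C\Lambda(\epsilon)}\ln^5(2/\alpha).$$

(c) Almost surely, $\max_{\theta\in\mathcal P}\Psi(\theta,\rho^\ell)\to0$, and $\rho^\ell$ converges to the set of exact NE.

*Proof.* Consider one stage with parameters $(\epsilon,\delta)$. Let $\rho^{\rm in}$ and $\rho^{\rm out}$ be the occupation profiles of its input and output. We claim that, conditionally on the earlier stages, with probability at least $1-\delta$,

$$G(\rho^{\rm out})\le\epsilon,\qquad G(\rho)\le G(\rho^{\rm in})+\epsilon\ \text{ for every profile }\rho\text{ played in the stage}.\tag{7}$$

By Lemma 4, all episodes of the stage are accurate with probability at least $1-\delta/2$. Given an accurate pilot episode, consider a modified run in which each $g_i$ is replaced by $\tilde v_i(x)$ whenever the round contains an inaccurate episode. By Lemma 5, Proposition 1 applies to the modified run. The two runs coincide when all episodes are accurate. Hence, with probability at least $1-\delta$, all episodes are accurate and the output $x$ satisfies the conclusion of Proposition 1. We show that (7) holds on this event.

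We have $\rho_j^{\rm out}=\Gamma_j(x_j)$ for all $j$. Given $\theta\in\mathcal P_i$, choose $\theta'\in\mathcal Q_i$ within distance $\sigma$ of it. Lemma 5(a), (2) and (6) give

$$V_i(\theta,\rho^{\rm out}_{-i})-V_i(\rho^{\rm out})\le V_i(\theta',x_{-i})-V_i(x)+n\sigma\le11\gamma=\epsilon.$$

This is the first part of (7).

By Lemma 1(b), player $i$'s occupation measure in the pilot episode is within $6\tau\zeta$ of $\rho_i^{\rm in}$. Thus $\|y_i-\rho_i^{\rm in}\|_1\le6\tau\zeta+u\le\sigma$. In any other episode its occupation measure is some $\Gamma_i(x_i^{(h)})$, which is within $\sigma+2n\beta$ of $y_i$. By (2), every profile $\rho$ played in the stage satisfies

$$G(\rho)-G(\rho^{\rm in})\le n(2\sigma+2n\beta)\le\gamma/4+\epsilon/2\le\epsilon.$$

This completes the proof of (7).

Next we bound the length of the stage, writing $\Lambda=\Lambda(\epsilon)$. We have $\ln(1/p)=O(n^2q^2\kappa)=O(\Lambda)$, so $E\le e^{O(\Lambda)}\ln(2/\delta)$. Since $\ln(1/\zeta)\ge2$ and $A\ge2$,

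$$\ln R=(H+1)\ln(A/\zeta)\le4\tau\ln A\,\ln^2(1/\zeta).\tag{8}$$

Also $\ln(1/\zeta)=O(n\ln(n/\epsilon)+\ln\tau)$. Hence $R$, $W$ and $1/\zeta$ are all at most $e^{O(\Lambda)}$, and

$$u^{-2}\le e^{O(\Lambda)}\ln^2(2/\delta),\qquad N\le Se^{O(\Lambda)}\ln^3(2/\delta),\qquad d\le e^{O(\Lambda)}\ln(2S)\ln(2/\delta).$$

The stage therefore lasts $ENd\le S\ln(2S)e^{O(\Lambda)}\ln^5(2/\delta)$ steps.

Now fix a target $\epsilon\in(0,1]$. Let $m$ be the least integer with $2^{-m}\le\epsilon/2$, and let $k_\epsilon$ be the number of episodes in stages $1,\dots,m$. There are at most $\log_2(4/\epsilon)$ such stages, and their parameters satisfy $\epsilon_j\ge\epsilon/4$ and $\delta_j\ge\alpha\epsilon/4$. Summing the bounds above proves (b).

Since $\sum_j\delta_j=\alpha$, with probability at least $1-\alpha$ property (7) holds in every stage. In that case each profile played in a stage $j>m$ has $G\le\epsilon_{j-1}+\epsilon_j\le\epsilon$. This proves (a).

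Finally, by the Borel–Cantelli lemma, (7) almost surely holds in all but finitely many stages. Then $G(\rho^\ell)\to0$. Part (c) follows because $\mathcal P$ is compact, $G$ is continuous, and $0\le\max_\theta\Psi(\theta,\rho)\le nG(\rho)$. $\blacksquare$

**Remark 1.** Part (c) implies (1) for every $\epsilon>0$ at once, over the unshrunk polytopes, and for any nonnegative weights with divergent sum.

The polynomial bound of [5] for the averaged gap can also be retained in the setting of that paper. Run the algorithm of [5] for $k_0\ge nk_{\epsilon/n}/\epsilon$ episodes and then switch to ours. For nonincreasing weights, the next $k_{\epsilon/n}$ episodes add at most $nk_{\epsilon/n}\eta^{k_0}\le\epsilon w^{k_0}$ to $\sum_\ell\eta^\ell\Psi(\theta,\rho^\ell)$. On the event in (a), all later episodes have $\Psi\le\epsilon$. So after the switch, the averaged gap never exceeds the positive part of its value at $k_0$ by more than $\epsilon$.

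**Remark 2.** In each round a player solves one linear program with $O(SA)$ variables and constraints. Its other work consists of counts, averages and inner products. Given the kernels and an oracle for the rewards, simulating one stage therefore computes an $\epsilon$-NE, with probability at least $2/3$, in time $e^{O(\Lambda(\epsilon))}$ times a polynomial in $S$ and the bit length of the entries. The degree of this polynomial is absolute, although the reward tables can have $(SA)^n$ entries.

## VI. Lower Bounds

We use three results of Rubinstein. They hold for payoffs in $[0,1]$ and some absolute constant $\epsilon_1\in(0,1)$.

- **(R1)** Finding an $\epsilon_1$-NE of an $n$-player game with two actions per player requires $2^{\Omega(n)}$ payoff queries, even with randomization [24, Corollary 1.9].
- **(R2)** Finding an $\epsilon_1$-NE of a bipartite polymatrix game of degree three with two actions per vertex is PPAD-hard [25].
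- **(R3)** Under the exponential time hypothesis (ETH) for PPAD, finding an $\epsilon_1$-NE of an $m\times m$ bimatrix game requires time $m^{\log^{1-o(1)}m}$ [24, Theorem 1.2].

The hypothesis states that End-of-a-Line instances of size $m$ require time $2^{\tilde\Omega(m)}$. We assume it for randomized algorithms.

**Theorem 3.** Let $\epsilon_0=\epsilon_1/5$. Consider any algorithm, possibly centralized, that outputs an $\epsilon$-NE with probability at least $2/3$ in every game satisfying Assumptions 1 and 2.

(a) Suppose it learns the rewards only by playing, and $\epsilon=\epsilon_0$. Then it needs $\Omega(S)$ steps when $n=A=2$ and $\tau=1$. It needs $2^{\Omega(n)}$ steps when $S=1$ and $A=2$.

(b) Suppose $n=2$, the game is given explicitly, and the running time is $f(A,\tau,\epsilon)$ times a polynomial in $S$ and the bit length of the entries. Under ETH for PPAD, each of the following is impossible:

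$$f(A,1,\epsilon_0)=A^{O(1)},\qquad f(2,1,\epsilon)=\exp(\epsilon^{-o(1)}),\qquad f(2,\tau,\epsilon_0)=\exp(O(\tau^{2-c}))\ \text{ for some }c>0.$$

*Proof.* (a) Let player 1's states be independent and uniform on $[S]$. Its reward is $1$ if its action equals $\chi(s_1)$ and $0$ otherwise, where $\chi\in\{0,1\}^S$ is uniformly random. Player 2's reward is zero.

After at most $S/2$ steps, at least $S/2$ bits of $\chi$ are unobserved. Given the history and the output policy, the loss on these states is distributed symmetrically about a number that is at least $1/4$. So $G_1\ge1/4>\epsilon_0$ with probability at least $1/2$. This proves the first claim. The second follows from (R1), because a step of a one-state game reveals the payoffs of one action profile.

(b) The first claim is (R3) applied to one-state games.

For the second, take a game from (R2), padded so that both sides have $m$ vertices. Let the two players' states be independent uniform vertices of their respective sides. Their rewards are the edge payoffs when the two states are adjacent, and zero otherwise. Then $\tau=1$, and stationary profiles are mixed profiles of the polymatrix game. Moreover, $G_i$ equals $m^{-2}$ times the sum of the regrets of the vertices on side $i$. An $(\epsilon_1/m^2)$-NE therefore solves the polymatrix instance. The proposed bound on $f$ would solve every PPAD problem of size $m$ in time $\exp(m^{o(1)})$, contradicting the hypothesis.

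For the third, take an $m\times m$ game, duplicating strategies so that $m=2^h$. Each player's states are the nodes of a binary tree of depth $h$. At each step the chain returns to the root with probability $1/(2h)$. Otherwise it moves to the child chosen by the player, or stays where it is if it is at a leaf. Assumption 2 holds with $\tau=2h$.

Under every policy, the leaves have total stationary mass $a=(1-\frac1{2h})^h\ge\frac12$, and every conditional distribution on the leaves is attained by some policy. Pay the bimatrix payoffs when both players are at leaves, and zero otherwise. The average payoffs are then $a^2$ times those of the corresponding mixed strategies. An $\epsilon_0$-NE thus yields a $4\epsilon_0$-NE of the bimatrix game. Since $S=2m-1$ and $\tau=2\log_2m$, the proposed bound contradicts (R3). $\blacksquare$

## VII. Conclusions

In stochastic games with independent mixing chains, players can reach a stationary $\epsilon$-NE for arbitrary rewards in a number of episodes that does not depend on the number of states. The total amount of play is nearly linear in the number of states, which is optimal up to a logarithm. The reason is that mixing bounds the entropy radius of the occupation polytopes, and this bounds the number of best responses that a player has to discover.

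The constants are far too large for practical use, and the exponents are not shown to be tight. The exponent in Theorem 2 is essentially quadratic in $n$ and cubic in $\tau$, while the lower bounds are linear in $n$ and nearly quadratic in $\tau$. Closing these gaps remains open, as does replacing the common episode schedule by fully online updates like those of [7].

## Appendix I: Omitted Proofs and an Auxiliary Lemma

The following lemma uses the change-of-measure argument of [22]. Its notation is that of (3).

**Lemma 6.** Let $X$ be a random vector in $\mathbb R^{Z_i}$ with $\mathbb Ee^{\lambda X(z)}\le e^{\lambda^2/(8q)}$ for all $z$ and all real $\lambda$. Then $\mathbb P(\|X\|_{\mathcal Q_i}>\gamma)<1/n$.

*Proof.* If $Y$ is an independent standard Gaussian variable, then

$$\mathbb Ee^{qX(z)^2}=\mathbb Ee^{\sqrt{2q}\,YX(z)}\le\mathbb Ee^{Y^2/4}=\sqrt2.$$

By Markov's inequality, $\langle\mu_i,e^{qX^2}\rangle\le2n$ except with probability at most $\sqrt2/(2n)<1/n$. When this bound holds, Jensen's inequality and the Donsker–Varadhan inequality give, for all $\theta\in\mathcal Q_i$,

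$$q\langle\theta,X\rangle^2\le\langle\theta,qX^2\rangle\le D_{KL}(\theta\|\mu_i)+\ln\langle\mu_i,e^{qX^2}\rangle\le\kappa+\ln2n\le q\gamma^2.\qquad\blacksquare$$

***Proof of Lemma 1.*** (a) Let $\pi$ be the given policy. Start from the state distribution $\bar\mu$ and follow $\pi_\theta$. Let $\theta'$ be the law of the state-action pair after $h$ transitions. This involves $h+1$ action choices, and $\pi_\theta\le b\pi$, so $\theta'\le b^{h+1}\mu$. Since $\bar\theta$ is stationary under $\pi_\theta$,

$$\|\theta'-\theta\|_1=\|(\bar\mu-\bar\theta)(P^{\pi_\theta})^h\|_1\le2e^{-h/\tau}.$$

(b) Let $\theta'(s,a)=\bar\theta(s)\pi^\zeta(a|s)$, so that $\|\theta'-\theta\|_1\le2\zeta$. We have

$$\bar\rho-\bar\theta=(\bar\rho-\bar\theta)P^{\pi^\zeta}+(\theta'P_i-\bar\theta).$$

Assumption 2 and the inequality $(1-e^{-1/\tau})^{-1}\le\tau+1\le2\tau$ give

$$\|\bar\rho-\bar\theta\|_1\le2\tau\big(\|\theta P_i-\bar\theta\|_1+2\zeta\big).$$

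The claim follows from $\|\rho-\theta\|_1\le\|\bar\rho-\bar\theta\|_1+2\zeta$. $\blacksquare$

***Proof of Lemma 2.*** Let $U$ be uniform on $[m]$. Given $U$, draw $Y=(Y_1,\dots,Y_q)$ independently from $\bigotimes_{j\ne i}x_j^U$. Comparing with the reference law $(\bigotimes_{j\ne i}\mu_j)^{\otimes q}$ bounds the mutual information:

$$I(U;Y)\le\max_a\ q\sum_{j\ne i}D_{KL}(x_j^a\|\mu_j)\le(n-1)q\kappa.$$

Let $g(z)=\frac1q\sum_lr_i(z,Y_l)$. Given $U$, Hoeffding's lemma shows that $g-v_i(x^U)$ satisfies the hypothesis of Lemma 6. Thus $\|g-v_i(x^U)\|_{\mathcal Q_i}\le\gamma$ with probability at least $1/2$. On that event, $U$ is the unique index $a$ minimizing $\|g-v_i(x^a)\|_{\mathcal Q_i}$, so it can be recovered from $Y$. Fano's inequality gives $\frac12\ln m\le I(U;Y)+\ln2$, which proves the claim. $\blacksquare$

***Proof of Lemma 3.*** Set $L_j=\{x_j\}$ for $j\notin D$. The finite game with strategy sets $L_j$ and payoffs $V_j$ has a mixed NE. Let $x_j^*$ be the mean of player $j$'s equilibrium distribution. Draw points $\theta_{j,l}$ from that distribution, independently for $j\in[n]$ and $l\in\mathbb Z_q$, and put $x_j=\frac1q\sum_l\theta_{j,l}$.

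We average over cyclic shifts, in the manner of [23]. By multilinearity,

$$v_i(x)=\frac1{q^{n-1}}\sum_{c\in\mathbb Z_q^{[n]\setminus\{i\}}}\ \frac1q\sum_{l\in\mathbb Z_q}v_i\big((\theta_{j,l+c_j})_{j\ne i}\big).$$

For each $c$, the inner expression is an average of $q$ independent vectors in $[0,1]^{Z_i}$ with mean $v_i(x^*)$. By Hoeffding's lemma and convexity of the exponential, $v_i(x)-v_i(x^*)$ satisfies the hypothesis of Lemma 6. A union bound gives an outcome with $\|v_i(x)-v_i(x^*)\|_{\mathcal Q_i}\le\gamma$ for all $i$.

Every $\theta_{i,l}$ maximizes $\langle\cdot,v_i(x^*)\rangle$ over $L_i$. Hence $\langle\theta-x_i,v_i(x^*)\rangle\le0$ for all $\theta\in L_i$. Replacing $v_i(x^*)$ by $v_i(x)$ increases the left side by at most $2\gamma$. $\blacksquare$

***Proof of Lemma 4.*** Condition on the history up to the first state of a window. The chains evolve independently, and each makes $d-1$ transitions before its record is taken. The joint record is therefore within total variation distance $ne^{-(d-1)/\tau}$ of its stationary law. By successive coupling, the $N$ joint records agree with independent stationary records except with probability at most $Nne^{-(d-1)/\tau}\le\delta/(4E)$.

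Now consider independent stationary records $(z,r,s')$ of player $i$. The three quantities in (5) are, respectively, the maxima of the empirical means of

$$\phi(z)-\mathbb E\phi(z),\qquad\phi(z)r-\mathbb E[\phi(z)r],\qquad w(z)\big(\psi(s')-\mathbb E[\psi(s')\,|\,z]\big),$$

over $\phi\in\{\pm1\}^{Z_i}$, $w\in\{0,1\}^{Z_i}$ and $\psi\in\{\pm1\}^{S_i}$. For the third quantity, write $\theta=w\hat\rho_i$ and note that a convex function of $w\in[0,1]^{Z_i}$ is maximized at a vertex.

Each of these functions has mean zero and takes values in $[-2,2]$. There are at most $2^{SA}(2+2^S)\le e^{2SA}$ of them per player. By Hoeffding's inequality, (5) fails with probability at most $ne^{2SA-Nu^2/8}\le\delta/(4E)$. Adding the coupling error proves the lemma. $\blacksquare$

***Proof of Lemma 5.*** (a) Let $\rho_i^{\rm p}$ be player $i$'s occupation measure in the pilot episode. Since $2Ru\le\zeta$, (5) gives

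$$\|\theta(\hat P_i-P_i)\|_1\le\zeta\quad\text{whenever }0\le\theta\le2Ry_i.\tag{9}$$

Suppose a distribution $\theta\le2Ry_i$ is within $4\zeta$ of $\mathcal P_i$. Then $\|\theta P_i-\bar\theta\|_1\le8\zeta$, so by (9) it satisfies the constraints defining $\mathcal Q_i$. This applies to $y_i$, so the replacement in Step 1 of Algorithm 2 does not occur.

Let $\theta\in\mathcal P_i$. Lemma 1(a), with $b=A/\zeta$ and $h=H$, gives a distribution $\theta'=w\rho_i^{\rm p}$ with $0\le w\le R$ and $\|\theta-\theta'\|_1\le2\zeta$. We have $\|wy_i-\theta'\|_1\le Ru\le\zeta$, so the total mass of $wy_i$ is within $\zeta$ of one. Its normalization is at most $2Ry_i$ and is within $4\zeta\le\sigma$ of $\theta$. By the preceding paragraph, this normalization belongs to $\mathcal Q_i$.

Conversely, if $\theta\in\mathcal Q_i$, then (9) gives $\|\theta P_i-\bar\theta\|_1\le10\zeta$. Lemma 1(b) yields $\|\Gamma_i(\theta)-\theta\|_1\le26\tau\zeta=\sigma$.

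(b) Let $\mu^{\rm u}$ be the occupation measure of the uniform policy, and put $\mu_i=(\mu^{\rm u}+y_i)/2$. Fix $\theta\in\mathcal Q_i$ and define the nested sets

$$F_h=\{z:\theta(z)>4A^{h+1}\mu_i(z)\},\qquad h\ge0.$$

Applying Lemma 1(a) to $\Gamma_i(\theta)$ with $b=A$ gives

$$\theta(F_h)\le A^{h+1}\mu^{\rm u}(F_h)+e^{-h/\tau}+\frac\sigma2\le\frac12\theta(F_h)+e^{-h/\tau}+\frac\sigma2.$$

Thus $\theta(F_h)\le2e^{-h/\tau}+\sigma$. Since $\theta\le4R\mu_i$, at most $\ln R/\ln A$ of the sets $F_h$ are nonempty. On the support of $\theta$,

$$\ln(\theta/\mu_i)\le\ln(4A)+\ln A\sum_{h\ge0}\mathbf 1_{F_h}.$$

Integrating against $\theta$ gives

$$D_{KL}(\theta\|\mu_i)\le3\ln A+4\tau\ln A+\sigma\ln R.$$

We have $\zeta\ln^2(1/\zeta)\le16e^{-2}\sqrt\zeta$ and $\sqrt\zeta\le1/(300\tau)$. Together with (8), these imply

$$\sigma\ln R\le104\tau^2\zeta\ln^2(1/\zeta)\ln A\le\tau\ln A.$$

Hence $D_{KL}(\theta\|\mu_i)\le8\tau\ln A=\kappa$.

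(c) Fix $x\in\mathcal Q$. The map $s\mapsto v_i(y+s\beta(x-y))$ is a polynomial of degree at most $n-1$, and it equals $v_i(x)$ at $s=1/\beta$. Therefore

$$v_i(x)=\sum_h\omega_hv_i(x^{(h)}),\qquad\sum_h|\omega_h|\le\sum_h\frac{\beta^{1-n}}{h!\,(n-1-h)!}\le2\beta^{1-n}\le W.\tag{10}$$

By convexity, $x^{(h)}\in\mathcal Q$. Put $\lambda=\zeta/R$ and $\rho_j^{(h)}=\Gamma_j(x_j^{(h)})$, and define

$$\tilde g_i^{(h)}=\frac{\rho_i^{(h)}v_i(\rho^{(h)})}{\rho_i^{(h)}+\lambda y_i},\qquad\tilde v_i(x)=\sum_h\omega_h\tilde g_i^{(h)}.$$

Given the pilot episode, $\tilde v_i$ is a fixed function of $x$. Only coordinates with $y_i(z)>0$ affect the seminorm $\|\cdot\|_{\mathcal Q_i}$.

*Bias.* On these coordinates,

$$|\tilde g_i^{(h)}-v_i(\rho^{(h)})|\le\phi:=\frac{\lambda y_i}{\rho_i^{(h)}+\lambda y_i}.$$

We have $0\le\phi\le1$ and $\langle\rho_i^{(h)},\phi\rangle\le\lambda$. For $\theta\in\mathcal Q_i$, part (a) and Lemma 1(a) give a distribution $\theta'\le R\rho_i^{(h)}$ with $\|\theta-\theta'\|_1\le\sigma+2\zeta$. Hence

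$$\langle\theta,\phi\rangle\le R\lambda+\sigma/2+\zeta\le\sigma.$$

By (2) and part (a), $\|v_i(\rho^{(h)})-v_i(x^{(h)})\|_\infty\le n\sigma/2$. Thus $\|\tilde g_i^{(h)}-v_i(x^{(h)})\|_{\mathcal Q_i}\le n\sigma$. Combining this with (10) and (6) proves the first inequality in (4).

*Noise.* With the records of episode $h$, we have on the same coordinates

$$g_i^{(h)}-\tilde g_i^{(h)}=\frac{\big(\hat r_i-\rho_i^{(h)}v_i(\rho^{(h)})\big)-g_i^{(h)}\big(\hat\rho_i-\rho_i^{(h)}\big)}{\rho_i^{(h)}+\lambda y_i}.$$

Since $0\le g_i^{(h)}\le1$, the numerator has $\ell_1$-norm at most $2u$ when the episode is accurate. Every $\theta\in\mathcal Q_i$ satisfies $\theta\le2Ry_i$, so

$$\|g_i^{(h)}-\tilde g_i^{(h)}\|_{\mathcal Q_i}\le\frac{4Ru}\lambda=\frac\xi W.$$

The second inequality in (4) now follows from (10). $\blacksquare$
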